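# Wide Networks Provably Contain Neuron Alignments for Every Small Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal abstraction tests whether a neural network implements an algorithm by swapping hidden activations between inputs. The test is known to be vacuous if the swaps may be made in arbitrary non-linear coordinates, and restricting the coordinates is regarded as the remedy. We prove that in wide ReLU networks the test remains vacuous when only plain groups of neurons may be swapped. At fixed depth and polynomial width, every small algorithm has such groups that reproduce all its interchange interventions, including simultaneous and nested ones. The network may learn features in pretraining before it is fine-tuned with a fresh head. The proof identifies a neuron alignment with a lottery ticket in a convolutional network.

## 1 Introduction

A standard way to argue that a network runs a given algorithm is to assign a part of the network to each variable of the algorithm. One overwrites that part with its value on another input and checks that the network responds as the algorithm would (Geiger et al., 2021). Originally, the parts were disjoint groups of neurons. Later work allowed linear subspaces (Geiger et al., 2024) and then arbitrary changes of coordinates.

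Sutter et al. (2025) proved that the last step goes too far: with unrestricted coordinates, essentially every network can be matched to every algorithm for its task. They regard restricted maps, such as linear ones, as free of this problem. They leave open how assumptions on the encoding of information relate to causal abstraction. The most basic case is the original one. **Is the test protected from vacuity if no change of coordinates is allowed at all?**

We show that it is not, using an idea from lottery ticket theory. Burkholz (2022a) proved that a pruned random convolutional network can imitate a target network of almost the same depth. In her construction, each layer holds many scaled copies of each target channel. Because convolution is linear, each filter entry can be fitted separately by a subset sum over those copies. The next layer then consists of copies again.

The link is that a fully-connected network under interchange interventions *is* a pruned convolutional network. It convolves the sequence of base and source inputs, and the alignment is its pruning mask. These masks are very restricted: they remove whole columns, and in layers without aligned variables they remove nothing. Moreover, the weights have been trained. We adapt the copy construction to both obstacles.

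### 1.1 Contributions

1) We prove that neuron alignments can imprint any small convolutional target on the counterfactual behavior of a wide network of the same depth (Theorem 3.2).
2) We deduce that every small algorithm passes all interchange interventions, at the level of labels or of logits (Theorem 3.4). The width is polynomial even for exponentially many inputs.
3) The results allow pretraining far outside the lazy regime, with arbitrary dependence on the initialization.
4) We show that alignments with far fewer than $\sqrt n$ neurons have almost no effect when only the head of a width-$n$ network is fine-tuned (Proposition 4.2).

### 1.2 Related Literature

Our test is the commutation condition of constructive abstraction (Beckers & Halpern, 2019; Geiger et al., 2021), imposed on the input-restricted interventions of Sutter et al. (2025). Their vacuity theorem is the closest result. It needs neither width nor randomness, but it allows arbitrary bijections of the hidden layers. We assume more about the network and allow only the identity. Our conclusion therefore extends to every class of alignment maps that contains the identity.

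Makelov et al. (2023) showed that patching a subspace can activate a dormant pathway, and Sutter et al. (2026) study abstraction through spurious pathways. Our construction builds a deep dormant pathway, without the freedom to choose directions. Méloux et al. (2025) found several valid explanations for the same small network. Geiger et al. (2024, §4.4) tested empirically whether wider random networks offer more structure for alignment search. Unrolling interventions into a tree is an idea from causal scrubbing and path patching (Chan et al., 2022; Goldowsky-Dill et al., 2023).

Strong lottery tickets were proved to exist by Malach et al. (2020). Pensia et al. (2020) introduced subset sums to the subject, and da Cunha et al. (2023) used vector-valued ones for structured pruning. Passing copies from layer to layer is due to Burkholz (2022a;b). Englert & Lazić (2022) steer a random two-layer network through its input. None of these works concerns interchange interventions.

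## 2 Background and notation

Let $X\subset[-1,1]^d$ be a finite input set and $\sigma(t)=\max\{t,0\}$. A network with $L$ hidden layers of width $n$ and $c$ outputs computes $h^0(x)=x$ and
$$z^l(x)=\frac{W^lh^{l-1}(x)}{\sqrt{n_{l-1}}}+b^l,\qquad h^l(x)=\sigma(z^l(x)),\qquad f(x)=\frac{Vh^L(x)}{\sqrt n},$$
where $n_0=d$ and $n_l=n$ otherwise. We call $\theta=(W^l,b^l)_{l\le L}$ the *body* and $V$ the *head*. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

**Assumption 2.1 (Initialization and pretraining).** The initial body $\theta_0=(W_0^l,b_0^l)_{l\le L}$ and the head $V$ have independent $N(0,1)$ entries. The pretrained body $\theta$ may depend on $\theta_0$ in any way. The head is independent of $(\theta_0,\theta)$.

An *$(R,R')$-fine-tuning* is any network $f'$ obtained by moving each $W^l$ and $b^l$ by at most $R$ in norm, and $V$ by at most $R'$.

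**Algorithms and alignments.** An algorithm reads an injective code $\psi:X\to\{\pm1\}^r$. It has $D$ levels, and level $l$ contains variables $(l,1),\dots,(l,K_l)$. Levels may be empty, and we set $K_l=0$ for $l>D$. Variable $(l,q)$ is computed by a mechanism $F_{l,q}$ from the code and the variables of lower levels. A final mechanism computes the output $Y\in\mathbb R^c$.

The algorithm has *size $M$* if every mechanism is a ReLU network with one hidden layer, at most $M$ hidden units and outputs, and parameters in $[-M,M]$. This covers threshold gates with small integer weights and small lookup tables.

A *neuron alignment* partitions layer $l$ into sets $S^l_0,\dots,S^l_{K_l}$. For $q\ge1$, the neurons of $S^l_q$ are *aligned* with variable $(l,q)$.

A *run* consists of a base input and, for some of the variables, a source, which is itself a previously defined run. In the algorithm, a variable with a source takes the value that it has in that source. In the network, its aligned neurons take the activations that they have in that source. Everything else is computed as usual.

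**Regular bodies.** Fix features $\varphi=(\varphi_j)_j$ with $\varphi_j:X\to[-1,1]$. Throughout, $M\ge4$ is a common upper bound on $\log n$, $\log|X|$, $d$, $c$, all $K_l$, and the number of features.

**Definition 2.2.** The body $\theta$ is *$(M,\epsilon)$-regular* if

1. $\|W^l-W_0^l\|_F\le M\sqrt n$ and $\|b^l-b_0^l\|\le M\sqrt n$ for all $l\le L$;
2. $|z_i^l(x)|\le M$ for all hidden neurons and all $x\in X$;
3. for every $l\le D$ and every $j$, some probe $p^{l,j}\in[-M,M]^n$ satisfies $|\langle p^{l,j},h^l(x)\rangle/n-\varphi_j(x)|\le\epsilon$ on $X$.

The first condition allows every preactivation to change by order one. Section 4 gives two settings in which the third holds.

**Subset Sum Approximation.** We need subset sums in high dimension, but only to polynomial accuracy. For this, it is enough to favor vectors that point toward the target. Call a random vector $\xi$ *$s$-sub-Gaussian* if $\mathbb E\exp\langle u,\xi\rangle\le\exp(s^2\|u\|^2)$ for all $u$.

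**Lemma 2.3 (Tilted subset sums).** Let $w_1,\dots,w_m\sim N(0,I_k)$ be independent. Fix unit vectors $\hat y_i$, tilts $\beta_i\in[-1,1]$, and $a,v\in\mathbb R^m$. Using independent coins, set $\chi_i=1$ with probability $(1+\beta_i\operatorname{sgn}\langle w_i,\hat y_i\rangle)/2$, and $\chi_i=0$ otherwise. Then
$$\sum_{i=1}^m\Big((a_i+\chi_iv_i)\,w_i-\frac{\beta_iv_i}{\sqrt{2\pi}}\,\hat y_i\Big)$$
is $C_0(\|a\|+\|v\|)$-sub-Gaussian for an absolute constant $C_0$.

## 3 Existence Results

We first rewrite runs as convolutions. Define sets of *experiments* by $E_0=X$ and $E_l=E_{l-1}^{K_l+1}$. An experiment $e=(e_0,\dots,e_{K_l})\in E_l$ is a tree with inputs at its leaves. Its first leaf $\bar e$ is its *base*. It is *constant* if all its leaves are equal.

Let $P^l_q$ be the coordinate projection onto $S^l_q$. For $e\in E_l$, put
$$h^l(e)=\sum_{q=0}^{K_l}P_q^l\,\sigma(z^l(e_q)),\qquad z^{l+1}(e)=\frac1{\sqrt n}\sum_{q=0}^{K_l}W^{l+1}P^l_q\,\sigma(z^l(e_q))+b^{l+1}.\tag{1}$$
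Here $W^{L+1}=V$, $b^{L+1}=0$, and $f(e)=z^{L+1}(e)$. Equation (1) is a convolution with kernel size and stride $K_l+1$. Its $q$-th filter entry is $W^{l+1}$ with all columns outside $S_q^l$ pruned.

For the algorithm, let $\mathrm{val}^0(x)=\psi(x)$ and
$$\mathrm{val}^l(e)=\Big(\mathrm{val}^{l-1}(e_0),\ \big(F_{l,q}(\mathrm{val}^{l-1}(e_q))\big)_{q\ge1}\Big).\tag{2}$$
Let $Y(e)$ be the final mechanism applied to $\mathrm{val}^L(e)$. On constant experiments, (1) and (2) reduce to the computations without intervention.

**Lemma 3.1 (Runs are convolutions).** Every run $\rho$ determines experiments $e^l(\rho)\in E_l$ with the same base input as $\rho$. In $\rho$, layer $l$ of the network equals $h^l(e^l(\rho))$, and the state of the algorithm up to level $l$ equals $\mathrm{val}^l(e^l(\rho))$.

### 3.1 Copies of a Convolutional Target

A *target* is a convolutional ReLU network without biases, with skip connections from the features. It has no channels in layer 1. For $e\in E_l$, it computes
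$$u^{l+1}(e)=\sum_{q=0}^{K_l}A_q^l\,\sigma(u^l(e_q))+\sum_{q=1}^{K_l}B^l_q\big(\varphi(\bar e_q)-\varphi(\bar e)\big).\tag{3}$$
Its output is $g=u^{L+1}\in\mathbb R^c$. It is *$M$-bounded* if each layer has at most $M$ channels and all matrix entries lie in $[-M,M]$.

We want an alignment under which $f(e)-f(\bar e)$ is close to a multiple of $g(e)$. To this end, we designate a few *carrier* neurons in each layer. An intervention will shift the preactivation of a carrier by a multiple of one target channel. A large shift overwhelms the ordinary signal, and the carrier becomes a scaled copy of that channel.

We cannot prune the outgoing weights of a carrier. We can, however, decide whether it receives a shift. The carriers that do receive one form the subset in a subset sum, whose value is the desired shift of the next layer. All shifts are therefore determined backward from the output. The skip connections in (3) are supplied by aligning tilted subsets of ordinary neurons, which turn differences of probe values into shifts.

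It remains to keep all other neurons from disturbing the carriers. Pretraining could spoil any one choice of carriers. However, a body satisfying Definition 2.2 is described, to the accuracy we need, by a low-rank update of $\theta_0$. There are too few such updates to spoil all disjoint choices of carriers at once.

**Theorem 3.2 (Alignment existence).** For every $L$ there is a constant $C$ with the following property. Let Assumption 2.1 hold, let $g$ be an $M$-bounded target, and let $1\le\lambda\le\sqrt n/M^C$. With probability at least $1-e^{-M}$, if $\theta$ is $(M,M^{-C})$-regular, then there is a neuron alignment with at most $n/M$ aligned neurons per layer such that
$$\|f'(e)-f'(\bar e)-\lambda g(e)\|\le\lambda/M$$
for all $e\in E_L$ and all $(\lambda/M^C,\,M\lambda)$-fine-tunings $f'$.

Appendix B.3 contains the proof. One alignment serves all these fine-tunings. It can thus be chosen before the network has seen the labels of its fine-tuning task.

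### 3.2 From Targets to Algorithms

A target sees only differences between leaves, whereas an algorithm also needs the base itself. Quadratic features close this gap. If two codes differ in one bit, the products with that bit reveal their sum in addition to their difference.

From now on, $\varphi$ consists of the monomials of degree one and two in $\psi$.

**Lemma 3.3 (Recovering the leaves).** Let $G$ be a ReLU network with biases that reads the codes of all leaves. Suppose that it has $H$ hidden layers of width at most $M$ and parameters in $[-M,M]$. If $L\ge D+H+2$, then some $M^{C}$-bounded target, with $C=C(L)$, equals $G$ on non-constant experiments and $0$ on constant ones.

**Theorem 3.4 (Every small algorithm passes).** For every $L$ there is a constant $C$ with the following property. Let Assumption 2.1 hold and let $n\ge M^C$. Fix an algorithm of size $M$ with $D$ levels, where $L\ge2D+3$. Each of the following holds with probability at least $1-e^{-M}$.

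**(a) Labels.** Suppose that $Y$ is always a standard basis vector, which names a class. If $\theta$ is $(M,M^{-C})$-regular, there is a neuron alignment such that every $(\sqrt n/M^C,\sqrt n/M^C)$-fine-tuning predicts the class $Y(e)$ on every non-constant experiment. Hence every such network that agrees with the algorithm on $X$ agrees with it on **all runs**.

**(b) Logits.** If $\theta$ is $(M,M^{-C})$-regular, there is a neuron alignment such that every $(M^{-C},M)$-fine-tuning satisfies
$$\|f'(e)-Y(e)\|\le\|f'(\bar e)-Y(\bar e)\|+1/M\qquad\text{for all }e\in E_L.$$

In both cases, each of these fine-tunings also has maps $\tau_{l,q}$ that recover the value of variable $(l,q)$ from the activations of $S^l_q$ in every run.

There are only $\exp(\mathrm{poly}(M))$ algorithms of size $M$ with integer parameters. After replacing $M$ by a power of $M$, a union bound covers all of them simultaneously. The test then cannot distinguish between any two of them that solve the network's task.

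## 4 Examples and Limits

We report no experiments. Instead, we verify the probe condition in two settings.

**Proposition 4.1.**

(a) Let $|X|\le M$, and let $\theta$ satisfy the first two conditions of Definition 2.2. Suppose that the Gram matrices $\big(\langle h^l(x),h^l(x')\rangle/n\big)_{x,x'}$ have smallest eigenvalue at least $1/M$ for all $l\le L$. Then $\theta$ is $(M^3,0)$-regular. Moreover, any matrix $Y_X$ of desired outputs is fitted exactly by moving the head by at most $\sqrt M\,\|Y_X-f(X)\|$.

(b) Let $X=\{\pm1\}^d$, $\psi(x)=x$, and $\theta=\theta_0$. With probability at least $1-e^{-M}$, the body is $(M^C,M^C/\sqrt n)$-regular for some $C=C(L)$.

Part (a) treats a data set and a pretrained body whose representations are well-conditioned. This is a quantitative strengthening of the injectivity assumed by Sutter et al. (2025). Our Frobenius bound matches the scale of feature learning. In the maximal update parametrization, a bounded number of minibatch steps produces updates of bounded rank and of operator norm of order $\sqrt n$ in our normalization (Yang & Hu, 2021; Yang et al., 2023).

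Part (b) needs no assumption on representations and covers $2^d$ inputs at width polynomial in $d$ and the size of the algorithm. Theorem 3.4(a) then applies to any training that moves each matrix by at most a $1/\mathrm{poly}(M)$ fraction of its initial norm. For comparison, lazy training (Chizat et al., 2019) moves it by a fraction of order $n^{-1/2}$.

For $\lambda=1$, our construction aligns $\mathrm{poly}(M)\,n^{1-\gamma}$ neurons, where $\gamma=\gamma(L)>0$. Some power of $n$ is necessary.

**Proposition 4.2 (Small alignments have no effect).** Under Assumption 2.1, there is $C=C(L)$ such that the following holds with probability at least $1-e^{-M}$. If $\theta$ satisfies the first two conditions of Definition 2.2, then every alignment with at most $\sqrt n/M^C$ aligned neurons satisfies $\|f'(e)-f'(\bar e)\|\le1/M$ for all $e$ and all $(0,M)$-fine-tunings.

Our results have several limits. The exponent $C$ grows quickly with $L$, so they give no numerical guarantee at practical widths. They do not cover a head that is trained jointly with the body in the feature-learning regime. In Theorem 3.4(a), intervened logits are much larger than ordinary ones, although part (b) has no such signature. Finally, the maps $\tau_{l,q}$ need not be linear. They play no role in the swaps or in the measured accuracy.

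## 5 Conclusions

Choosing neurons for an interchange intervention amounts to pruning a convolutional network. In wide networks, this choice is expressive enough to create the counterfactual behavior of any small algorithm. Restricting the form of the alignment map therefore does not by itself make causal abstraction informative. It remains open whether practical alignment searches find these solutions, and whether a cap on the number of aligned neurons between $\sqrt n$ and $n^{1-\gamma}$ excludes them.

## References

Beckers, S. and Halpern, J. Abstracting causal models. AAAI, 2019.

Burkholz, R. Convolutional and residual networks provably contain lottery tickets. ICML, 2022a.

Burkholz, R. Most activation functions can win the lottery without excessive depth. arXiv:2205.02321, 2022b.

Chan, L. et al. Causal scrubbing: a method for rigorously testing interpretability hypotheses. AI Alignment Forum, 2022.

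Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. NeurIPS, 2019.

da Cunha, A., d'Amore, F., and Natale, E. Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. arXiv:2311.09858, 2023.

Englert, M. and Lazić, R. Adversarial reprogramming revisited. arXiv:2206.03466, 2022.

Geiger, A., Lu, H., Icard, T., and Potts, C. Causal abstractions of neural networks. NeurIPS, 2021.

Geiger, A., Wu, Z., Potts, C., Icard, T., and Goodman, N. Finding alignments between interpretable causal variables and distributed neural representations. CLeaR, 2024.

Goldowsky-Dill, N., MacLeod, C., Sato, L., and Arora, A. Localizing model behavior with path patching. Preprint, 2023.

Hoeffding, W. Probability inequalities for sums of bounded random variables. JASA, 1963.

Makelov, A., Lange, G., and Nanda, N. Is this the subspace you are looking for? An interpretability illusion for subspace activation patching. arXiv:2311.17030, 2023.

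Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O. Proving the lottery ticket hypothesis: Pruning is all you need. ICML, 2020.

Méloux, M., Maniu, S., Portet, F., and Peyrard, M. Everything, everywhere, all at once: Is mechanistic interpretability identifiable? ICLR, 2025.

Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H., and Papailiopoulos, D. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. NeurIPS, 2020.

Sutter, D., Minder, J., Hofmann, T., and Pimentel, T. The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability? NeurIPS, 2025.

Sutter, D. et al. Parasite features: Causal abstraction through spurious pathways. arXiv:2611.26711, 2026.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yang, G. and Hu, E. Feature learning in infinite-width neural networks. ICML, 2021.

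Yang, G., Simon, J., and Bernstein, J. A spectral condition for feature learning. Preprint, 2023.

## A Subset Sum Approximation and Standard Estimates

**Proof of Lemma 2.3.** Since $\mathbb E[w_i\operatorname{sgn}\langle w_i,\hat y_i\rangle]=\sqrt{2/\pi}\,\hat y_i$, we have $\mathbb E[\chi_iw_i]=\beta_i\hat y_i/\sqrt{2\pi}$. The summands are thus independent and centered. For every $u$,
$$|(a_i+\chi_iv_i)\langle u,w_i\rangle|\le(|a_i|+|v_i|)\,|\langle u,w_i\rangle|.$$
After centering, this variable has sub-Gaussian norm $O((|a_i|+|v_i|)\|u\|)$. Multiplying the moment generating functions proves the claim. ∎

We use three standard bounds (Vershynin, 2018; Hoeffding, 1963). Each fails with probability at most $2e^{-T}$.

- A standard Gaussian $k\times k'$ matrix has norm $O(\sqrt k+\sqrt{k'}+\sqrt T)$.
- An $s$-sub-Gaussian vector in $\mathbb R^k$ has norm $O(s\sqrt{k+T})$.
- The mean of $m$ numbers sampled without replacement from a list in $[-B,B]$ is within $O(B\sqrt{T/m})$ of the mean of the list.

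We write $a\lesssim b$ if $a\le M^{C'}b$, where $C'$ depends only on $L$. In particular, $C'$ does not depend on the constant $C$ being established, which is chosen last.

We have $\log|E_L|\lesssim1$ and $\log n\le M$. Taking $T$ to be a power of $M$, the bounds above therefore hold simultaneously for all experiments and for $n^{O(L)}$ further indices, with total failure probability at most $e^{-M}$. We take these union bounds without comment. The larger union bounds are stated explicitly. In particular, all initial matrices and biases have norm $\lesssim\sqrt n$. So do those of a body satisfying the first condition of Definition 2.2.

**Lemma A.1 (Covering the updates).** Let $n\ge4M$ and $1/n\le\zeta\le1$. For any $n'\le n$, the $n\times n'$ matrices of Frobenius norm at most $M\sqrt n$ have a $\zeta\sqrt n$-net in operator norm whose log-cardinality is $\lesssim n/\zeta^2$.

*Proof.* Discard all singular values below $\zeta\sqrt n/2$. At most $\min\{n,4M^2/\zeta^2\}$ terms $xy^\top$ remain, with $\|x\|\le M\sqrt n$ and $\|y\|=1$. Round their entries toward zero to multiples of $n^{-5}$. This adds an error of at most $2Mn^{-3}\le\zeta\sqrt n/2$. The result is specified by $O(M^2n/\zeta^2)$ numbers of $O(\log n)$ bits each. ∎

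## B Proofs

### B.1 Proof of Lemma 3.1

Let $e^0(\rho)$ be the base input. If $q=0$, or if $(l,q)$ has no source, put $e^l(\rho)_q=e^{l-1}(\rho)$. If $(l,q)$ has the source $\rho'$, put $e^l(\rho)_q=e^l(\rho')_q$.

We induct on $l$ and, for fixed $l$, on the nesting depth of $\rho$. Neurons and variables without a source are computed from the preceding state of $\rho$, which is represented by $e^{l-1}(\rho)$. Those with a source $\rho'$ have their values in $\rho'$. By the inner induction, these values are computed from $e^l(\rho')_q$. Both cases agree with (1) and (2). ∎

### B.2 Error Propagation

Write $\delta^l(e)=h^l(e)-h^l(\bar e)$ for $e\in E_l$.

**Lemma B.1.** Consider bodies whose matrices and biases have norm $\lesssim\sqrt n$, and any alignment.

(a) We have $\|h^l(e)\|\lesssim\sqrt n$. If corresponding parameters of two bodies differ by at most $R$ in norm, then their vectors $z^l(e)$ and $h^l(e)$, for $l\le L$, differ by $\lesssim R$.

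(b) Suppose that the second condition of Definition 2.2 holds and that layers $1,\dots,l$ contain at most $\nu$ aligned neurons. Then $\|\delta^l(e)\|\lesssim\sqrt\nu$. For $l<L$, also $\|z^{l+1}(e)-z^{l+1}(\bar e)\|\lesssim\sqrt\nu$.

*Proof.* (a) We have $\|h^l(e)\|\le\sum_q\|z^l(e_q)\|$, and the same inequality holds for differences between two bodies. Both claims follow by induction, using $W'h'-Wh=W'(h'-h)+(W'-W)h$.

(b) For $i\in S_q^l$,
$$\delta_i^l(e)=\big[\sigma(z_i^l(e_q))-\sigma(z_i^l(\bar e_q))\big]+\big[h_i^l(\bar e_q)-h_i^l(\bar e)\big].$$
The second bracket vanishes for $q=0$ and is otherwise at most $M$ in absolute value. Also, $z^l(e_q)-z^l(\bar e_q)=W^l\delta^{l-1}(e_q)/\sqrt{n_{l-1}}$ and $\delta^0=0$. Induction completes the proof. ∎

### B.3 Proof of Theorem 3.2

We use auxiliary randomness, independent of $(\theta_0,\theta,V)$. It suffices to show that the construction succeeds with the stated probability. Set $W_0^{L+1}=V$ and $U^l=W^l-W^l_0$, so that $U^{L+1}=0$. We may assume that each of the target layers $2,\dots,L$ has at least one channel.

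**Step 1: Scales.** Define
$$\eta=(\lambda/\sqrt n)^{1/((2L+1)4^{L-1})},\qquad \kappa_l=\eta^{(2L+1)4^{l-2}},\qquad s_l=\kappa_l\sqrt n\qquad(2\le l\le L+1).$$
Thus $\kappa_{l+1}=\kappa_l^4$ and $s_{L+1}=\lambda$. By taking $C$ large, we make $\eta$ smaller than any prescribed power of $1/M$. Put
$$k_l=\lceil\kappa_l^6n\rceil\quad(2\le l\le L),\qquad m_l=\lceil\eta^{2(L+1-l)}n\rceil\quad(1\le l\le L),$$
and $k_{L+1}=1$, $m_0=0$.

Since $n\ge\kappa_{L+1}^{-2}$, every number inside a ceiling is at least $\eta^{-2}$. For $2\le l\le L$, it follows that
$$s_{l+1}\le s_l\sqrt{k_l/n}\le2s_{l+1},\qquad \sqrt{k_l}\le2\kappa_l^2s_l,\qquad k_{l+1}\le2\eta^2k_l,\qquad k_l\le m_l.\tag{4}$$
For $1\le l\le L$, it follows that
$$\eta^{-2}\le m_l\le2\eta^2n,\qquad m_{l-1}\le2\eta^2m_l,\qquad \sqrt n\,s_{l+1}\le\eta\, m_l.\tag{5}$$

Round the probes toward zero to multiples of $1/n$. Their error remains $\lesssim\eta':=\eta+M^{-C}$. The set of all possible families of rounded probes has log-cardinality $\lesssim n$. We choose a valid family as a function of $\theta$.

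**Step 2: Construction.** In layer $l$, draw uniformly at random disjoint *pools* $J^l_{q,j}$ of size $m_l$, one for each $1\le q\le K_l$ and each feature $j$. By (5), they occupy at most half of the layer.

For $2\le l\le L$, a *candidate* consists of disjoint blocks $I^l_{q,t}$ of size $k_l$, one for each $0\le q\le K_l$ and each channel $t$ of $u^l$. Among the neurons outside the pools, fix $\gtrsim n/k_l$ disjoint candidates. A *placement* selects one candidate $\mathcal C_l$ in each of these layers. Its neurons are the carriers. Set $\mathcal C_1=\emptyset$ and $\mathcal C_{L+1}=\{1,\dots,c\}$. There are at most $n^L$ placements, and we construct an alignment for each.

For a neuron $i$ of layer $l$, let $w_i$ be column $i$ of $W_0^{l+1}$, restricted to the rows $\mathcal C_{l+1}$. We define matrices $\Gamma^l$, with rows indexed by carriers and columns by channels, backward from $\Gamma^{L+1}=\lambda I_c$.

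Given $\Gamma^{l+1}$, let $y_{q,t}$ be column $t$ of $\Gamma^{l+1}A^l_q$, and let $y'_{q,j}$ be column $j$ of $\Gamma^{l+1}B^l_q$. For $i\in I^l_{q,t}$, put
$$\Gamma^l_{it}=\frac{\sqrt{2\pi n}\,\|y_{q,t}\|}{k_l}\,\mathbf 1\{\langle w_i,y_{q,t}\rangle>0\}.$$
All other entries are zero. By (4) and backward induction, we have deterministically
$$\|\Gamma^l\|_F\lesssim s_l,\qquad \|y_{q,t}\|,\ \|y'_{q,j}\|\lesssim s_{l+1}.\tag{6}$$

The alignment is defined as follows.

- Put the whole block $I^l_{q,t}$ into $S^l_q$.
- For $i\in J^l_{q,j}$, draw $\chi_i$ as in Lemma 2.3, with direction $\hat y_i=y'_{q,j}/\|y'_{q,j}\|$ and tilt $\beta_i=\sqrt{2\pi n}\,\|y'_{q,j}\|\,p_i^{l,j}/m_l$. The direction is arbitrary if $y'_{q,j}=0$. Put $i$ into $S^l_q$ if $\chi_i=1$.
- Put all remaining neurons into $S_0^l$.

By (5) and (6), $|\beta_i|\lesssim\eta$, so the tilts are admissible. We use one independent uniform coin for each placement and neuron. For a fixed placement, the alignment depends on $\theta$ only through the rounded probes.

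Layer $l$ has $\lesssim m_l$ aligned neurons, which is at most $n/M$ for large $C$. For $e\in E_l$ and $e'\in E_{l-1}$, Lemma B.1(b) gives
$$\|\delta^l(e)\|\lesssim\eta\sqrt n,\qquad \|z^l(e')-z^l(\bar e')\|\lesssim\sqrt{m_{l-1}}\lesssim\eta\sqrt{m_l}.\tag{7}$$

**Step 3: Subset sums and probes.** The matrix $\Gamma^{l+1}$ is independent of $W_0^{l+1}$. Apply Lemma 2.3 to a block $I^l_{q,t}$, with $a=0$ and all $v_i=\beta_i=1$. For every placement, (4) and (6) give
$$\Big\|\frac1{\sqrt n}\sum_{i\in I^l_{q,t}}\Gamma^l_{it}w_i-y_{q,t}\Big\|\lesssim\|y_{q,t}\|\sqrt{k_{l+1}/k_l}\lesssim\eta s_{l+1}.\tag{8}$$
The Gaussian matrix with columns $w_i$, $i\in\mathcal C_l$, satisfies
$$\|(w_i)_{i\in\mathcal C_l}\|\lesssim\sqrt{k_l}.\tag{9}$$

The pools are independent of $\theta$. By Hoeffding's bound, the mean of $p_i^{l,j}h_i^l(x)$ over $J^l_{q,j}$ differs from its mean over the layer by $\lesssim m_l^{-1/2}\le\eta$. Cauchy–Schwarz and the second bound in (7) extend this to all $e'\in E_{l-1}$:
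$$\Big|\frac1{m_l}\sum_{i\in J^l_{q,j}}p_i^{l,j}\,\sigma(z_i^l(e'))-\varphi_j(\bar e')\Big|\lesssim\eta'.\tag{10}$$

**Step 4: Decomposition.** For $e\in E_l$ and $i\notin\mathcal C_l$, put
$$a_i=\sigma(z_i^l(e_0))-\sigma(z_i^l(\bar e)),\qquad v_i=\sigma(z_i^l(e_q))-\sigma(z_i^l(e_0))\quad\text{if }i\in J^l_{q,j}.$$
Outside the pools, put $v_i=0$. Then $\delta^l_i(e)=a_i+\chi_iv_i$. By (5), (7), and the bound on clean preactivations, $\|a\|+\|v\|\lesssim\eta\sqrt n$.

Define the linear map
$$\Xi^l(a,v)=\frac1{\sqrt n}\sum_{i\notin\mathcal C_l}\Big((a_i+\chi_iv_i)w_i-\frac{\beta_iv_i}{\sqrt{2\pi}}\hat y_i\Big).$$
Since $\|W_0^{l+1}\|\lesssim\sqrt n$ and $|\beta_i|\le1$, all arguments satisfy
$$\|\Xi^l(a,v)\|\lesssim\|a\|+\|v\|.\tag{11}$$
By the definition of the tilts,
$$\begin{aligned}\big(z^{l+1}(e)-z^{l+1}(\bar e)\big)_{\mathcal C_{l+1}}={}&\frac1{\sqrt n}\sum_{i\in\mathcal C_l}\delta_i^l(e)\,w_i+\sum_{q\ge1,\,j}\frac{y'_{q,j}}{m_l}\sum_{i\in J^l_{q,j}}p_i^{l,j}v_i\\&+\Xi^l(a,v)+\frac1{\sqrt n}U^{l+1}_{\mathcal C_{l+1}}\delta^l(e).\end{aligned}\tag{12}$$
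The subscript $\mathcal C_{l+1}$ selects rows. Let $\Lambda_l$ be the maximum, over $e\in E_l$, of the norm of the second line.

**Step 5: Some placement has $\Lambda_l\lesssim\eta s_{l+1}$ for every $l$.**

First let $l=L$ and fix a placement. Condition on $\theta_0$, $\theta$, the pools, the coins of earlier layers, and the columns $\mathcal C_L$ of $V$. This determines $a$, $v$, the tilts, and the directions. The other columns of $V$ remain independent Gaussians. Lemma 2.3 gives $\Lambda_L\lesssim\eta\le\eta s_{L+1}$, simultaneously for all placements.

Now let $l<L$. Fix the candidates in all layers other than $l+1$, and let $\alpha$ range over the candidates of that layer. Put $\zeta=\eta\kappa_{l+1}\ge1/n$. Apply Lemma A.1 to every matrix and bias update in layers $1,\dots,l$. Let $\mathcal N$ be the finite set of all triples that consist of

- a net point $\hat U$ for these updates;
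- a family of rounded probes;
- an experiment $e^{(\alpha)}\in E_l$ for each candidate $\alpha$.

Then $\log|\mathcal N|\lesssim n/\zeta^2$.

Fix a triple. For each $\alpha$, construct the alignment from its probes. Let $(\hat a_\alpha,\hat v_\alpha)$ be the vectors of Step 4 for the body $\theta_0+\hat U$ and the experiment $e^{(\alpha)}$.

Condition on the pools, the coins of layers below $l$, the head, and all of $\theta_0$ except the columns of $W_0^{l+1}$ outside $\mathcal C_l$. We do not condition on $\theta$. The matrices $\Gamma$, and hence the alignments below layer $l$, depend on $W_0^{l+1}$ only through its columns $\mathcal C_l$. The conditioning thus determines all $\hat a_\alpha$ and $\hat v_\alpha$, as well as the tilts and directions of layer $l$.

Different candidates use disjoint rows of $W_0^{l+1}$ and different coins. By Lemma 2.3, the vectors
$$\xi_\alpha=\frac{\sqrt n\;\Xi^l_\alpha(\hat a_\alpha,\hat v_\alpha)}{\|\hat a_\alpha\|+\|\hat v_\alpha\|}\qquad(0/0:=0)$$
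are conditionally independent and $C_0$-sub-Gaussian. Their concatenation is therefore $C_0$-sub-Gaussian, in dimension at most $n$. A union bound over $\mathcal N$ yields
$$\sum_\alpha\|\xi_\alpha\|^2\lesssim n/\zeta^2\qquad\text{for every triple.}\tag{13}$$

Apply (13) to the net point closest to the actual update, the actual probes, and experiments $e^{(\alpha)}$ that attain $\Lambda_l$ for each candidate. By Lemma B.1(a), the actual vectors $(a,v)$ differ from $(\hat a_\alpha,\hat v_\alpha)$ by $\lesssim\zeta\sqrt n$. In particular, $\|\hat a_\alpha\|+\|\hat v_\alpha\|\lesssim\eta\sqrt n$. Let $U^{l+1}_\alpha$ denote the rows of $U^{l+1}$ that belong to candidate $\alpha$. By (7) and (11),
$$\Lambda_l(\alpha)\lesssim\zeta\sqrt n+\eta\|\xi_\alpha\|+\eta\|U^{l+1}_\alpha\|_F.$$
We have $\sum_\alpha\|U_\alpha^{l+1}\|_F^2\le M^2n$, and there are $\gtrsim n/k_{l+1}$ candidates. By (13) and (4), the average of $\Lambda_l(\alpha)^2$ is
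$$\lesssim\zeta^2n+\eta^2k_{l+1}/\zeta^2=\eta^2s_{l+1}^2+k_{l+1}/\kappa_{l+1}^2\lesssim\eta^2s_{l+1}^2.$$

This holds for every choice of candidates in the other layers. Hence the average of $\sum_l\Lambda_l^2/(\eta s_{l+1})^2$ over all placements is $\lesssim1$. Fix a placement that does not exceed the average.

**Step 6: The carriers copy the target.** We show by induction on $l=1,\dots,L$ that
$$\Big\|\big(z^{l+1}(e)-z^{l+1}(\bar e)\big)_{\mathcal C_{l+1}}-\Gamma^{l+1}u^{l+1}(e)\Big\|\lesssim\eta's_{l+1}\qquad(e\in E_l).\tag{14}$$

The second line of (12) is $\lesssim\eta s_{l+1}$ by Step 5. By (6) and (10), the sum over the pools is within $\lesssim\eta's_{l+1}$ of
$$\Gamma^{l+1}\sum_{q\ge1}B_q^l\big(\varphi(\bar e_q)-\varphi(\bar e)\big).$$
For $l=1$ there are no carriers, and (14) follows.

Let $l\ge2$ and $i\in I^l_{q,t}$. The induction hypothesis states that
$$z^l_i(e_q)=z_i^l(\bar e_q)+\Gamma^l_{it}u^l_t(e_q)+\mathrm{err}_i(e_q),\qquad\|\mathrm{err}(e_q)\|\lesssim\eta's_l.$$
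We have $\Gamma^l_{it}\ge0$, and $\sigma$ is positively homogeneous and 1-Lipschitz. Therefore
$$\delta_i^l(e)=\Gamma^l_{it}\,\sigma(u_t^l(e_q))+\mathrm{rem}_i,\qquad|\mathrm{rem}_i|\le|\mathrm{err}_i(e_q)|+2M.$$
Thus $\|\mathrm{rem}\|\lesssim\eta's_l+\sqrt{k_l}\lesssim\eta's_l$. By (9) and (4), the remainder contributes $\lesssim\eta's_l\sqrt{k_l/n}\lesssim\eta's_{l+1}$ to (12).

All target activations are $\lesssim1$, because the target is $M$-bounded and has depth $L$. By (8), the main terms therefore contribute
$$\sum_{q,t}y_{q,t}\,\sigma(u^l_t(e_q))=\Gamma^{l+1}\sum_qA^l_q\,\sigma(u^l(e_q)),$$
up to an error $\lesssim\eta s_{l+1}$. Together with (3), this proves (14). For $l=L$, we obtain
$$\|f(e)-f(\bar e)-\lambda g(e)\|\lesssim\eta'\lambda.$$

**Step 7: Fine-tuning.** Let primes denote an $(R,M\lambda)$-fine-tuning with $R=\lambda/M^C$. Then
$$\big[f'(e)-f'(\bar e)\big]-\big[f(e)-f(\bar e)\big]=\frac{(V'-V)\,\delta^L(e)+V'\big(\delta'^L(e)-\delta^L(e)\big)}{\sqrt n}.$$
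By (7) and Lemma B.1(a), this has norm $\lesssim\eta\lambda+R=\eta'\lambda$. The total error is thus $\lesssim\eta'\lambda$, which is at most $\lambda/M$ for large $C$. ∎

### B.4 Proof of Lemma 3.3

A target can pass any value through a layer by using $t=\sigma(t)-\sigma(-t)$. For a leaf $x$ of $e_q$,
$$\varphi(x)-\varphi(\bar e)=\big[\varphi(x)-\varphi(\bar e_q)\big]+\big[\varphi(\bar e_q)-\varphi(\bar e)\big].$$
The first bracket can be stored in the previous layer, and the second is a skip connection. By induction, $u^{D+1}(e)$ can be any linear function of the differences between the features of the leaves and those of the base.

Let the leaves be $x_0=\bar e,x_1,\dots,x_{N-1}$, where $N\lesssim1$. Define
$$\Delta_{\alpha k}=\frac{\psi_k(x_\alpha)-\psi_k(x_0)}2,\qquad\Delta_{\alpha kj}=\frac{\psi_k(x_\alpha)\psi_j(x_\alpha)-\psi_k(x_0)\psi_j(x_0)}2.$$
If $\Delta_{\alpha k}=s\in\{\pm1\}$, then $\psi_k(x_\alpha)=s=-\psi_k(x_0)$. Hence $s\Delta_{\alpha kj}-\Delta_{\alpha j}=\psi_j(x_0)$ for every $j$.

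Order the pairs $(\alpha,k)$ lexicographically. For signs $s,t$, two hidden layers compute
$$\omega_{\alpha kjst}=\sigma\Big(\sigma(s\Delta_{\alpha k})-\sigma\big(s\Delta_{\alpha k}-t(s\Delta_{\alpha kj}-\Delta_{\alpha j})\big)-\sum_{(\alpha',k')<(\alpha,k)}|\Delta_{\alpha'k'}|\Big).$$
If $s\Delta_{\alpha k}\le0$, this is zero. Otherwise, the first two terms together equal $t\psi_j(x_0)$. Thus $\omega_{\alpha kjst}=1$ exactly when $\Delta_{\alpha k}$ is the first nonzero difference, its sign is $s$, and $\psi_j(x_0)=t$. In all other cases it is zero.

Let $\iota$ be the indicator that $e$ is non-constant. Because $\psi$ is injective,
$$\iota=\sum_{\alpha,k,s,t}\omega_{\alpha k1st},\qquad \iota\,\psi_j(x_0)=\sum_{\alpha,k,s,t}t\,\omega_{\alpha kjst},\qquad\iota\,\psi_j(x_\alpha)=\iota\,\psi_j(x_0)+2\Delta_{\alpha j}.$$
Feed these values to $G$, carry $\iota$ along, and replace each bias $b$ by $b\iota$. The output is $\iota G(e)$. This uses $D+2+H$ hidden layers, and any further layers pass the output on. All widths and weights are $\lesssim1$. ∎

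### B.5 Proof of Theorem 3.4

Evaluating (2) level by level, and then the final mechanism, computes $Y(e)$ from the codes of the leaves. This takes $D+1$ hidden layers with widths and parameters $\lesssim1$. The same holds for $Y(\bar e)$. Let $G(e)=Y(e)$ in case (a), and let $G(e)=Y(e)-Y(\bar e)$ in case (b).

Append to $G$ the outputs $\psi_k(x_\alpha)-\psi_k(x_0)$ for all leaves and bits. Append equally many independent Gaussian rows to $V$. These rows serve only the proof, and we leave them unchanged in every fine-tuning.

Since $L\ge2D+3$, Lemma 3.3 gives an $M_1$-bounded target, where $M_1\ge M^2$ is a fixed power of $M$. We apply Theorem 3.2 with $M_1$ in place of $M$ and denote its constant by $C_1$.

(a) Take $\lambda=\sqrt n/M_1^{C_1}$ and $R=\sqrt n/M^C$. For large $C$, we have $\lambda\ge1$, and Theorem 3.2 covers every $(R,R)$-fine-tuning.

The independence of the head gives $\|f(x)\|\lesssim1$ on $X$. Lemma B.1(a) then gives $\|f'(x)\|\lesssim1+R$, which is at most $\lambda/8$ for large $C$. On a non-constant experiment, the logit of the class $Y(e)$ is therefore at least $\lambda(1-\frac18-\frac14)$. Every other original logit is at most $\lambda(\frac18+\frac14)$. Constant experiments reproduce the computation without intervention. Lemma 3.1 now gives the claim about runs.

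(b) Take $\lambda=1$. Since $G$ vanishes on constant experiments, the target equals $G$ everywhere. The claim follows from the triangle inequality.

It remains to construct the maps $\tau_{l,q}$. Fix a fine-tuning and $q\ge1$. Suppose that distinct $e',e''\in E_{l-1}$ produce the same activations on $S^l_q$. Take two experiments in $E_L$ that differ only in having $e'$ or $e''$ as the $q$-th child of one node at level $l$. They have the same base and, by (1), the same outputs.

However, some appended target coordinate differs by $2$ between them. By Theorem 3.2, the corresponding outputs differ by at least $2\lambda-2\lambda/M_1>0$, which is a contradiction.

The activations on $S^l_q$ thus determine $e'$. Let $\tau_{l,q}$ map them to $F_{l,q}(\mathrm{val}^{l-1}(e'))$. By Lemma 3.1, this is the value of $(l,q)$ in every run. ∎

### B.6 Proof of Proposition 4.1

(a) Let $H_l$ be the matrix with columns $h^l(x)$, and let $Q_l=H_l^\top H_l/n$. The probe $H_lQ_l^{-1}\varphi_j$ is exact. Its entries are at most $M\|Q_l^{-1}\varphi_j\|_1\le M^3$ in absolute value.

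The head update $(Y_X-f(X))\,Q_L^{-1}H_L^\top/\sqrt n$ fits $Y_X$. Its norm is at most $\|Y_X-f(X)\|\,\|Q_L^{-1/2}\|$.

(b) Given the preceding layers, the $z_i^l(x)$ are independent centered Gaussians of variance $1+\|h^{l-1}(x)\|^2/n_{l-1}$. By induction, they are all $\lesssim1$ in absolute value.

Fix a monomial $\varphi_j(x)=\prod_{k\in B}x_k$ with $|B|\in\{1,2\}$. Let $W^l_i$ denote row $i$ of $W^l$, and define
$$\tilde p^{\,1}_i=\prod_{k\in B}\operatorname{sgn}W^1_{ik},\qquad\tilde p_i^{\,l+1}=\operatorname{sgn}\langle W_i^{l+1},\tilde p^{\,l}\rangle.$$
Substituting $x_kW^1_{ik}$ for $W^1_{ik}$ shows that $\mathbb E[\tilde p_i^{\,1}h^1_i(x)]=\mu\,\varphi_j(x)$, where $\mu$ does not depend on $x$.

For $|B|=1$, symmetry and $\sigma(t)-\sigma(-t)=t$ give $\mu=(2\pi d)^{-1/2}$. For $|B|=2$, let $a,a'$ be the absolute values of the two weights divided by $\sqrt d$. Let $\varrho$ be the density of the rest of the preactivation, which is a centered Gaussian $Z$ with variance in $[1,2]$. The second derivative of $t\mapsto\mathbb E\sigma(t+Z)$ is $\varrho$, so
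$$\mu=\frac14\,\mathbb E\int_{-a}^a\int_{-a'}^{a'}\varrho(s+t)\,ds\,dt=\Omega(1/d).$$
For the last bound, restrict the expectation to $a,a'\le1/\sqrt d$.

In later layers, the same symmetry gives
$$\mathbb E\big[\tilde p_i^{\,l+1}h_i^{l+1}(x)\,\big|\,\text{layers}\le l\big]=\frac{\langle\tilde p^{\,l},h^l(x)\rangle}{\sqrt{2\pi}\,n}.$$
In every layer, the summands are conditionally independent with sub-Gaussian norm $\lesssim1$. By induction,
$$\big|\langle\tilde p^{\,l},h^l(x)\rangle/n-\mu(2\pi)^{-(l-1)/2}\varphi_j(x)\big|\lesssim n^{-1/2}.$$
Dividing $\tilde p^{\,l}$ by $\mu(2\pi)^{-(l-1)/2}$ gives the required probe. ∎

### B.7 Proof of Proposition 4.2

Let $\nu=\lfloor\sqrt n/M^C\rfloor$. We may assume that $\nu\ge1$. There are at most $(nLM+1)^\nu$ alignments with at most $\nu$ aligned neurons. For each of them, Lemma B.1(b) gives $\|\delta^L(e)\|\lesssim\sqrt\nu$.

These vectors are independent of $V$. A Gaussian tail bound and a union bound over all these alignments and all experiments give $\|V\delta^L(e)\|\lesssim\nu$. Also, $\|(V'-V)\delta^L(e)\|\lesssim\sqrt\nu$. Hence $\|f'(e)-f'(\bar e)\|\lesssim\nu/\sqrt n\le M^{-C}$, which is at most $1/M$ for large $C$. ∎
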